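# A SHORT PROOF OF THE RISK BOUNDS FOR ADAPTIVE WAVELET GALERKIN ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the risk bounds of Cohen, Hoffmann, and Reiß for wavelet Galerkin estimators over Besov balls, in elliptic inverse problems with white noise and under their mapping assumptions on the operator. We first bound the residual of the true solution in the thresholded Galerkin system. A scalar inequality for hard thresholding then reduces the adaptive algorithm to a linear error recursion, provided that the unthresholded iteration contracts in $\ell^2$, as the original proof also requires. Our bounds display an explicit pure noise term. This term is negligible at the usual resolution level for a large enough threshold constant, and the original conclusions cannot all hold when it exceeds the claimed rate.

**Key words.** statistical inverse problems, Galerkin methods, hard thresholding, Besov spaces

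**AMS subject classifications.** 65J20, 62G07

## 1. Introduction

**1.1. Statistical model.** Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $K$ be a compact operator on the real space $L^2=L^2(\Omega)$. An unknown function $f$ is to be estimated from

$$g_\varepsilon=Kf+\varepsilon\dot W. \tag{1.1}$$

Thus each $v\in L^2$ yields an observation $\langle g_\varepsilon,v\rangle=\langle Kf,v\rangle+\varepsilon\eta(v)$, where $\eta(v)$ has law $N(0,\|v\|_{L^2}^2)$. The risk of an estimator is its expected squared $L^2$ error. We suppose that $K$ is elliptic and smoothing of order $t>0$, and that $f$ lies in a ball of $B^s_{p,p}$ with $s>0$ and $1/p=1/2+s/(2t+d)$. The target rate is

$$\big[\varepsilon\sqrt{|\log\varepsilon|}\big]^{4s/(2s+2t+d)}. \tag{1.2}$$

**1.2. Wavelet Galerkin estimators.** Donoho's wavelet-vaguelette method [11] requires the inverse of $K^*$ to be applied to each wavelet. Cohen, Hoffmann, and Reiß [8] avoid this by thresholding the data and solving a Galerkin system, either exactly or by a preconditioned iteration that is thresholded at every step. They obtain (1.2) for the exact solution (Theorem 3.2 in [8]), for its thresholded version (Theorem 4.1), and for the iteration (Theorem 4.2, their main result). Hoffmann and Reiß [13] later treated noniterative estimators with a noisy operator.

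The proof in [8] combines a Galerkin bias analysis, a Besov embedding, and a stability estimate with two imported results: a thresholding theorem from [7] and a restricted approximation theorem from [6]. The iterates are then compared with the exact Galerkin solution by splitting the indices into three classes. This costs an auxiliary constant and a worse contraction factor, both of which have to be tuned.

**1.3. Thresholded iterations.** Soft thresholding is nonexpansive, which makes it convenient in iterations [9]. The closest precedent for our recursion is Lemma 4.1 of Bachmayr and Schneider [1]: soft thresholding moves the fixed point of a $\rho$-contraction by at most $(1-\rho)^{-1}$ times the error of thresholding that point. Hard thresholding is discontinuous, so their argument does not apply to it directly. Comparing hard thresholded iterates with the true vector is customary in sparse recovery under restricted isometry assumptions; see [2], [14].

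**1.4. Our approach: One residual and one recursion.** After a rescaling, the two thresholding operators of [8] become a single operator $S$, and the smoothness of $f$ and of $Kf$ is expressed by the same weighted sum. We use the inequality

$$\|S(X)-U\|\le\|X-U\|+m(U),$$

where $m(U)$ is the error of *soft* thresholding $U$. Since $\|X-U\|$ appears with constant one, the inequality can be iterated without loss. Taking for $U$ the truncated true solution leaves only one random quantity to estimate, the residual of this vector in the Galerkin system. The proof for the iteration then needs no Galerkin error analysis, embedding theorem, or splitting of indices, and it uses neither [6] nor [7].

The scalar tools are classical. Deterministic bounds of this type appear in Delyon and Juditsky [10], and our Gaussian risk bound follows Donoho and Johnstone [12]. The weighted description of Besov spaces is the viewpoint of [6], [7]. Our contribution is to assemble these into a short argument. As in [8], no lower bound over all estimators is proved.

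Two points in the statements of [8] need care.

- They impose only a lower bound on the resolution level, which is not sufficient. We carry an explicit noise term $\nu$ and show that their conclusions hold exactly when $\nu$ is at most of order (1.2).
- Their Theorem 4.2 is formulated with a contraction factor $\rho$ in $\ell^2$. We use the same property but list it as a hypothesis, since it does not follow from ellipticity. We also give a variant of the iteration for which it always holds.

Section 2 fixes the assumptions. Section 3 bounds the residual and treats exact inversion, and section 4 treats the iteration. Appendix A covers nonelliptic operators.

## 2. Assumptions on the operator and the basis

Fix $s,t,M>0$ and let $p\in(0,2)$ be given by $1/p=1/2+s/(2t+d)$; the case $p<1$ is included. Let $B:=\{f:\|f\|_{B^s_{p,p}}\le M\}$. Constants in $\lesssim$ and $\sim$ are independent of $f\in B$, of $\varepsilon\in(0,1/e]$, of the resolution level $j$, and of the iteration number $n$. The following hypotheses are those of Theorem 3.2 in [8].

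- **(K1)** $K$ is self-adjoint and $\langle Ku,u\rangle\sim\|u\|^2_{H^{-t/2}}$.
- **(K2)** $K$ is an isomorphism from $L^2$ onto $H^t$.
- **(K3)** $K$ is bounded from $B^s_{p,p}$ to $B^{s+t}_{p,p}$.

Let $(\psi_\lambda)$ be a wavelet Riesz basis of $L^2$, not necessarily orthogonal, with $\sim2^{dl}$ indices on each level $|\lambda|=l\ge0$. Put $w_\lambda:=2^{t|\lambda|}$. As in [8], the basis is assumed to characterize the spaces involved (see [3] for constructions). That is, for $u=\sum u_\lambda\psi_\lambda$ and for $y_\lambda:=w_\lambda\langle g,\psi_\lambda\rangle$,

$$\|u\|_{L^2}^2\sim\sum u_\lambda^2,\qquad \|u\|_{H^{-t/2}}^2\sim\sum w_\lambda^{-1}u_\lambda^2,\qquad \|u\|^p_{B^s_{p,p}}\sim\sum w_\lambda^{2-p}|u_\lambda|^p, \tag{2.1}$$

$$\|g\|_{H^t}^2\sim\sum y_\lambda^2,\qquad \|g\|^p_{B^{s+t}_{p,p}}\sim\sum w_\lambda^{2-p}|y_\lambda|^p, \tag{2.2}$$

with membership in each space equivalent to finiteness of the sum. These are the usual Besov weights, because $p(s+d/2-d/p)=t(2-p)$.

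From now on $\|\cdot\|$ is the $\ell^2$ norm or the associated operator norm, and $F=(f_\lambda)$ is the coefficient sequence of $f$. Define

$$A:=\big(w_\lambda\langle K\psi_\mu,\psi_\lambda\rangle\big)_{\lambda,\mu}.$$

By (K2), $A$ is an isomorphism of $\ell^2$. By (K3), for $f\in B$,

$$\sum w_\lambda^{2-p}|u_\lambda|^p\lesssim1\qquad\text{for both }U=F\text{ and }U=AF. \tag{2.3}$$

Since $w_\lambda\ge1$ and $p<2$, this also gives $\|F\|\lesssim1$.

## 3. Thresholded data and exact Galerkin inversion

**3.1. Preliminaries: Hard thresholding.** We write $\chi$ for the indicator function.

**Lemma 3.1.** *Let $\theta>0$ and $T(x):=x\chi(|x|\ge\theta)$. For all real $x,a$ and for $z\sim N(0,\sigma^2)$ with $\sigma>0$,*

$$|T(x)-a|\le|x-a|+\min(|a|,\theta), \tag{3.1}$$

$$E|T(a+z)-a|^2\le E\,T(z)^2+2\min(|a|,\sigma+\theta)^2. \tag{3.2}$$

*Proof.* If $|x|\ge\theta$, the left side of (3.1) is $|x-a|$. Otherwise it is $|a|$, and $|a|\le|x-a|+\theta$. This proves (3.1).

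For (3.2), rescale so that $\sigma=1$. By (3.1), the left side is at most $E(|z|+\theta)^2\le(1+\theta)^2$. It is also at most $a^2+h(a)$, where

$$h(a):=E\big[z^2\chi(|a+z|\ge\theta)\big]=1-\int_{-\theta-a}^{\theta-a}q(x)\,dx,\qquad q(x):=\frac{x^2e^{-x^2/2}}{\sqrt{2\pi}}.$$

The function $h$ is even and $|h''|\le2\sup|q'|\le2$. Hence $h(a)\le h(0)+a^2=E\,T(z)^2+a^2$. The two bounds together give (3.2). □

Fix $\kappa>0$ (the choice in [8] is $\kappa=8$), and set

$$\delta:=\kappa\varepsilon\sqrt{|\log\varepsilon|},\qquad r:=\delta^{1-p/2}.$$

Then $\varepsilon\lesssim\delta\lesssim r$. Since $2-p=4s/(2s+2t+d)$, the rate (1.2) is $r^2$ up to a constant.

Let $S$ be the operator that hard thresholds coordinate $\lambda$ at $\delta w_\lambda$, and put

$$m(U)^2:=\sum\min(|u_\lambda|,\delta w_\lambda)^2.$$

By (3.1) and the triangle inequality in $\ell^2$,

$$\|S(X)-U\|\le\|X-U\|+m(U). \tag{3.3}$$

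By (2.3) and the inequality $\min(a,b)^2\le a^pb^{2-p}$ for $a,b\ge0$,

$$m(F)+m(AF)\lesssim r. \tag{3.4}$$

**3.2. The estimator and the residual.** Let $P$ be the restriction to the levels $|\lambda|<j$, let $Q:=I-P$, and let $A_j:=PAP$, acting on the range of $P$. The rescaled data are

$$Y:=\big(w_\lambda\langle g_\varepsilon,\psi_\lambda\rangle\big)_{|\lambda|<j}=PAF+Z,\qquad Z:=\big(\varepsilon w_\lambda\eta(\psi_\lambda)\big)_{|\lambda|<j}.$$

The first estimator $f_\varepsilon$ has the coefficient vector $F_\varepsilon$ that solves

$$A_jF_\varepsilon=S(Y). \tag{3.5}$$

Dividing row $\lambda$ by $w_\lambda$ gives the system (3.17) of [8]. Indeed, in the notation used there, $A_j=D_j^{-1}K_j$, $S(Y)=D_j^{-1}T_\varepsilon(G_\varepsilon)$, and $S=S_\varepsilon$. The system is uniquely solvable by (K1).

We introduce the residual of the truncated true solution and the pure noise term,

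$$R:=S(Y)-A_jPF,\qquad \nu:=E\|S(Z)\|^2.$$

**Proposition 3.2.** *Under (K1)–(K3), if $2^{-j}\le\varepsilon^{1/t}$ and $f\in B$, then*

$$\|QF\|\lesssim r,\qquad E\|R\|^2\lesssim r^2+\nu.$$

*Proof.* For $|\lambda|\ge j$ we have $|f_\lambda|\lesssim1\le\varepsilon w_\lambda\lesssim\delta w_\lambda$. Hence $\|QF\|\lesssim m(F)\lesssim r$.

Coordinate $\lambda$ of $Z$ has standard deviation $\varepsilon w_\lambda\|\psi_\lambda\|_{L^2}\lesssim\delta w_\lambda$. Summing (3.2) over $|\lambda|<j$ therefore gives

$$E\|S(Y)-PAF\|^2\lesssim\nu+m(AF)^2\lesssim\nu+r^2.$$

Finally, $R=(S(Y)-PAF)+PAQF$, and $A$ is bounded. □

**Theorem 3.3.** *Under (K1)–(K3), if $2^{-j}\le\varepsilon^{1/t}$, then*

$$\nu\ \lesssim\ \sup_{f\in B}E\|f-f_\varepsilon\|_{L^2}^2\ \lesssim\ r^2+\nu.$$

*In particular, $f_\varepsilon$ attains the rate (1.2) on $B$ if and only if $\nu\lesssim r^2$.*

*Proof.* For $f=0$ we have $S(Z)=A_jF_\varepsilon$, which gives the lower bound. In general $F_\varepsilon-F=A_j^{-1}R-QF$, so the upper bound follows from Proposition 3.2 once we show that

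$$\|A_j^{-1}\|\lesssim1. \tag{3.6}$$

We use the classical Galerkin orthogonality argument, as does [8], written in coordinates. Let $[U,U']:=\langle Ku,u'\rangle$ be the energy inner product. Given $V=PV$, set $U:=A^{-1}A_jV$ and $X:=V-PU$. Since $PA(V-U)=0$ and $V-U=X-QU$, we have $[X-QU,X]=0$. The Cauchy–Schwarz inequality gives $[X,X]\le[QU,QU]$. By (K1) and (2.1),

$$2^{-tj}\|X\|^2\lesssim[X,X]\le[QU,QU]\lesssim2^{-tj}\|QU\|^2.$$

Thus $\|V\|\le\|X\|+\|PU\|\lesssim\|U\|\lesssim\|A_jV\|$. □

*Remark (the size of $\nu$).* Normalize $\|\psi_\lambda\|_{L^2}=1$. For a standard Gaussian $\xi$ and $\theta\ge\kappa$, integration by parts gives $E[\xi^2\chi(|\xi|\ge\theta)]\sim\theta e^{-\theta^2/2}$. With $\theta=\delta/\varepsilon$, we get

$$\nu\sim2^{(2t+d)j}\,\varepsilon^{2+\kappa^2/2}\sqrt{|\log\varepsilon|}. \tag{3.7}$$

At the level $2^j\sim\varepsilon^{-1/t}$ used in section 4 of [8], it follows that $\nu\lesssim\delta^2\lesssim r^2$ for every $s>0$ as soon as $\kappa^2\ge4+2d/t$. For $\kappa=8$ this covers $d\le30t$.

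On the other hand, $\nu\to\infty$ if $j$ grows too fast, or if $\kappa=8$ and $d\ge32t$. The condition $\nu\lesssim r^2$ must therefore be understood in Theorem 3.2 of [8]. Theorem 3.3 proves that statement in every case in which it is true.

## 4. Thresholded iteration and adaptive Galerkin inversion

We first threshold the solution of (3.5). Let $S(f_\varepsilon)$ be the function with coefficients $S(F_\varepsilon)$.

**Theorem 4.1.** *Under (K1)–(K3), if $2^{-j}\le\varepsilon^{1/t}$, then*

$$\sup_{f\in B}E\big(\|f-S(f_\varepsilon)\|_{L^2}^2+\|f_\varepsilon-S(f_\varepsilon)\|_{L^2}^2\big)\lesssim r^2+\nu.$$

*Proof.* By (3.3), $\|S(F_\varepsilon)-F\|\le\|F_\varepsilon-F\|+m(F)$. Apply (3.4), Theorem 3.3, and the triangle inequality. □

The adaptive algorithm, (4.16) in [8], avoids solving (3.5). In our notation it reads

$$F^0_\varepsilon:=0,\qquad F^n_\varepsilon:=S\big[F^{n-1}_\varepsilon+\tau\big(S(Y)-A_jF_\varepsilon^{n-1}\big)\big], \tag{4.1}$$

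and $f^n_\varepsilon$ is the function with coefficients $F^n_\varepsilon$. The constants $\tau>0$ and $\rho\in(0,1)$ are independent of $j$ and satisfy

$$\|I-\tau A_j\|\le\rho. \tag{4.2}$$

This is the error reduction property (4.15) of [8], in the form in which it is applied in (4.24) there. We can now prove the main result.

**Theorem 4.2.** *Assume (K1)–(K3), (4.2), and $2^{-j}\le\varepsilon^{1/t}$. For every $n\ge\log\varepsilon/\log\rho$,*

$$\sup_{f\in B}E\big(\|f-f^n_\varepsilon\|_{L^2}^2+\|f_\varepsilon-f^n_\varepsilon\|_{L^2}^2\big)\lesssim r^2+\nu.$$

*The left side is bounded by a multiple of the rate (1.2) if and only if $\nu\lesssim r^2$.*

*Proof.* For every $V=PV$,

$$V+\tau\big(S(Y)-A_jV\big)-PF=(I-\tau A_j)(V-PF)+\tau R. \tag{4.3}$$

Put $e_n:=\|F^n_\varepsilon-PF\|$. Take $V=F^{n-1}_\varepsilon$ and apply (3.3) with $U=PF$. This gives

$$e_n\le\rho\,e_{n-1}+\tau\|R\|+m(F),\qquad\text{hence}\qquad e_n\le\rho^n\|F\|+\frac{\tau\|R\|+m(F)}{1-\rho}.$$

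Taking $V=F_\varepsilon$ in (4.3) gives $\|F_\varepsilon-PF\|\le\tau\|R\|/(1-\rho)$. Since $\rho^n\le\varepsilon\lesssim r$ and $m(F)+\|QF\|\lesssim r$, we obtain

$$\|F^n_\varepsilon-F\|+\|F^n_\varepsilon-F_\varepsilon\|\lesssim r+\|R\|.$$

Squaring and applying Proposition 3.2 proves the bound. Conversely, at $f=0$ the left side is at least $\frac12E\|f_\varepsilon\|_{L^2}^2\gtrsim\nu$. □

This proof uses neither (3.6) nor the upper bounds of Theorems 3.3 and 4.1. The two remarks below are complements to it.

*Remark (the contraction hypothesis).* In [8], property (4.2) is presented as a consequence of ellipticity. For small $\tau$, ellipticity gives a contraction in the norm $(\sum w_\lambda^{-1}u_\lambda^2)^{1/2}$, but not necessarily in $\ell^2$.

To see this, take $t=1$ and an orthonormal basis. Let $K$ be diagonal with entries $w_\lambda^{-1}$, except on one pair of indices of levels $0$ and $4$, where

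$$K=\begin{pmatrix}1&1/8\\1/8&1/16\end{pmatrix},\qquad\text{so that}\qquad A=\begin{pmatrix}1&1/8\\2&1\end{pmatrix}.$$

The block of $K$ is positive definite, so (K1)–(K3) hold. Yet $V=(1,-1)$ satisfies $\langle AV,V\rangle=-1/8$. Hence $\|I-\tau A_j\|>1$ for all $\tau>0$ and $j\ge5$. For such an operator the number $\rho$ in Theorem 4.2 of [8] does not exist, and we make no claim about (4.1).

The usual passage to normal equations (see [5]) removes the hypothesis. Replace $\tau$ in (4.1) by the matrix $\tau A_j^{T}$, with $\tau=\|A\|^{-2}$. By (3.6), $\|I-\tau A_j^TA_j\|\le\rho$ for some $\rho\in(0,1)$ independent of $j$. Identity (4.3) holds with this matrix and with $\tau A_j^TR$ in place of $\tau R$. So Theorem 4.2 holds for the modified iteration without assuming (4.2).

*Remark (the number of active coefficients).* Keep the assumptions of Theorem 4.2, with $n\ge\log\varepsilon/\log\rho$ and $\nu\lesssim r^2$. Let $\Lambda$ be the support of $F^n_\varepsilon$. Every $\lambda\in\Lambda$ satisfies

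$$\delta w_\lambda\le|f^n_{\varepsilon,\lambda}-f_\lambda|+\min(|f_\lambda|,\delta w_\lambda),$$

so $\delta^2\sum_\Lambda w_\lambda^2\le(e_n+m(F))^2$. The $k$th smallest weight is $\gtrsim k^{t/d}$, so $\sum_\Lambda w_\lambda^2\gtrsim(\#\Lambda)^{1+2t/d}$. Jensen's inequality now yields

$$E(\#\Lambda)\lesssim\delta^{-pd/(2t+d)}=\delta^{-2d/(2s+2t+d)}.$$

This weighted form of a counting argument from [4] proves, in expectation and for these $n$, the heuristic estimate (4.36) of [8]. It does not cover the earlier iterates.

## Appendix A. Nonelliptic operators

Let $K$ map $L^2$ to a possibly different $L^2$ space. As in Appendix A of [8], replace (K1)–(K3) by the following assumptions:

- $\|Ku\|_{L^2}\sim\|u\|_{H^{-t}}$;
- $K^*K$ is an isomorphism from $L^2$ onto $H^{2t}$;
- $K^*K$ is bounded from $B^s_{p,p}$ to $B^{s+2t}_{p,p}$.

Assume that the basis characterizes these spaces too, and set

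$$A:=\big(w_\lambda^2\langle K\psi_\mu,K\psi_\lambda\rangle\big)_{\lambda,\mu},\qquad Y:=\big(w_\lambda^2\langle g_\varepsilon,K\psi_\lambda\rangle\big)_{|\lambda|<j},\qquad Z:=Y-PAF.$$

Then (3.5) is the least squares estimator (A.7) of [8]. Again $A$ is an isomorphism of $\ell^2$ and (2.3) holds. Coordinate $\lambda$ of $Z$ is centered Gaussian with standard deviation $\varepsilon w_\lambda^2\|K\psi_\lambda\|_{L^2}\sim\varepsilon w_\lambda$. Independence of the coordinates was never used, so the proof of Proposition 3.2 applies unchanged. The proof of (3.6) applies with $[U,U']:=\langle Ku,Ku'\rangle$ and with $2^{-2tj}$ in place of $2^{-tj}$.

Theorems 3.3, 4.1, and 4.2 therefore hold with this $A$ and this $\nu$, the last one again under (4.2). Here (4.1) uses the preconditioner $D_j^{-2}$, which matches the order of $K^*K$, where (A.15) of [8] has $D_j^{-1}$. The computation (3.7) shows that $\nu\lesssim r^2$ when $2^j\sim\varepsilon^{-1/t}$ and $\kappa$ is large enough.

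## References

[1] M. Bachmayr and R. Schneider, *Iterative methods based on soft thresholding of hierarchical tensors*, Found. Comput. Math., 17 (2017), pp. 1037–1083; arXiv:1501.07714.

[2] T. Blumensath and M. E. Davies, *Iterative hard thresholding for compressed sensing*, Appl. Comput. Harmon. Anal., 27 (2009), pp. 265–274.

[3] A. Cohen, *Wavelet methods in numerical analysis*, in Handbook of Numerical Analysis, Vol. VII, Elsevier, Amsterdam, 2000, pp. 417–711.

[4] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet methods for elliptic operator equations: Convergence rates*, Math. Comp., 70 (2001), pp. 27–75.

[5] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet methods II: Beyond the elliptic case*, Found. Comput. Math., 2 (2002), pp. 203–245.

[6] A. Cohen, R. DeVore, and R. Hochmuth, *Restricted nonlinear approximation*, Constr. Approx., 16 (2000), pp. 85–113.

[7] A. Cohen, R. DeVore, G. Kerkyacharian, and D. Picard, *Maximal spaces with given rate of convergence for thresholding algorithms*, Appl. Comput. Harmon. Anal., 11 (2001), pp. 167–191.

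[8] A. Cohen, M. Hoffmann, and M. Reiß, *Adaptive wavelet Galerkin methods for linear inverse problems*, SIAM J. Numer. Anal., 42 (2004), pp. 1479–1501.

[9] I. Daubechies, M. Defrise, and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[10] B. Delyon and A. Juditsky, *On minimax wavelet estimators*, Appl. Comput. Harmon. Anal., 3 (1996), pp. 215–228.

[11] D. L. Donoho, *Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition*, Appl. Comput. Harmon. Anal., 2 (1995), pp. 101–126.

[12] D. L. Donoho and I. M. Johnstone, *Ideal spatial adaptation by wavelet shrinkage*, Biometrika, 81 (1994), pp. 425–455.

[13] M. Hoffmann and M. Reiß, *Nonlinear estimation for linear inverse problems with error in the operator*, Ann. Statist., 36 (2008), pp. 310–336.

[14] M. Ndaoud, *Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach*, preprint, arXiv:2008.12236, 2020.
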